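# The 1/2 Barrier for DR-submodular Maximization with Feasible Queries Holds for Constant-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Pedramfar, Quinn and Aggarwal conjectured that, unless $RP=NP$, no polynomial-time algorithm restricted to feasible queries beats the ratio $1/2$ for monotone DR-submodular maximization over a general convex set. The query-complexity form of this conjecture was recently proved by hiding the objective from the algorithm. This paper shows that the barrier remains when nothing about the objective on the feasible set is hidden. Under the randomized exponential time hypothesis, the ratio $1/2+\epsilon$ is unattainable in polynomial time for polynomials of a constant degree $q(\epsilon)$, subject to one equality constraint. Polynomially many feasible queries determine such an objective on the whole feasible set, and infeasible queries give $1-1/e$ in polynomial time. For objectives given by a program that is valid on the feasible set, we prove the same threshold assuming only $RP\ne NP$. We also show that the barrier disappears for polynomials of degree at most three.

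## 1 Introduction

The approximability of monotone DR-submodular maximization over a convex set $\mathcal K\subseteq[0,1]^d$ depends on where the objective can be evaluated. Continuous greedy methods attain $1-1/e$, but they start at the origin, which may be infeasible [Bian et al., 2017; Mokhtari et al., 2020]. Methods that stay in $\mathcal K$ attain $1/2$ [Hassani et al., 2017].

Pedramfar et al. [2023] attributed this gap to the query set. They obtained $1/2$ with feasible queries for four types of oracle, and conjectured in their Appendix B that no polynomial-time algorithm does better unless $RP=NP$. Pedramfar and Aggarwal [2026] proved the query-complexity form: beating $1/2$ takes exponentially many feasible queries.

A query lower bound says nothing about objectives that can be learned. A polynomial of degree $q$, for example, is determined on $\mathcal K$ by at most $(d+1)^q$ feasible values. An algorithm could learn these values, fit any monotone DR-submodular function to them, and run continuous greedy on the fit. For $q\le3$ this works and gives $1-1/e$. The usual reductions cannot exclude it for larger $q$. They specify the objective on the whole cube, so they cannot establish hardness below $1-1/e$.

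This paper shows that, for a large enough constant degree, no efficient method beats $1/2+\epsilon$. Table 1 compares the results.

**Table 1: Monotone DR-submodular maximization over general convex sets.**

| Objective | Access | Attainable | Unattainable | Assumption | Reference |
|---|---|---|---|---|---|
| explicit | whole cube | $1-1/e$ | $1-1/e+\epsilon$ | $P\neq NP$ | Feige [1998] (hardness) |
| arbitrary | oracle on $\mathcal K$ | $1/2$ | $1/2+\epsilon$ | none | Pedramfar and Aggarwal [2026] |
| **degree $q(\epsilon)$** | oracle on $\mathcal K$, or all coefficients of the restriction to $\mathcal K$ | $1/2$ | $1/2+\epsilon$ | randomized ETH | **Theorem 2** |
| arbitrary | program valid on $\mathcal K$ | $1/2$ | $1/2+\epsilon$ | $RP\ne NP$ | **Theorem 3** |
| degree $\le3$ | exact value oracle on $\mathcal K$ | $1-1/e$ | | | **Theorem 4** |

The *new technical ingredients* are the following.

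(i) A reduction that does not know its own objective. The objective is a computable polynomial plus a term that depends on a satisfying assignment. This term makes the objective DR-submodular, and it vanishes to second order on $\mathcal K$.

(ii) A way to compute, without knowing the assignment, a constant-degree polynomial that approximates a function of the correlation with its encoding. The approximation controls every Hessian entry at every point of the cube, as DR-submodularity requires.

The contributions are as follows.

**1.** We prove that $1/2$ is the optimal polynomial-time ratio for constant-degree polynomials with feasible queries, as the degree grows. To our knowledge, no hardness below $1-1/e$ was known for this class.

**2.** We prove the conjectured threshold under $RP\ne NP$ for algorithms that receive the code of the oracle.

**3.** We show that $1-1/e$ is attainable for polynomials if the degree is at most three, or if the affine hull of $\mathcal K$ contains the origin. Thus the one equality constraint in our instances cannot be dropped.

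**Related Work:** The closest work is Pedramfar and Aggarwal [2026]. From it we take the plan of using a two-variable function that depends only on the total mass near one point. That plan descends from the symmetry gap method [Vondrák, 2013; Mualem and Feldman, 2023].

Dobzinski and Vondrák [2012] turned symmetry gaps into computational hardness by encoding a unique satisfying assignment with a list-decodable code. Theorem 3 adapts their idea. Their objectives are evaluated by running a global decoder, and the main work here is to replace it by a polynomial of constant degree. For this we use local list decoding [Sudan et al., 2001], low-degree testing [Rubinfeld and Sudan, 1996], self-correction along curves [Gemmell and Sudan, 1992], and a tensor consistency test in the style of Arora et al. [1998].

The extension of partially specified submodular functions was studied by Seshadhri and Vondrák [2014]. The linear description of submodular cubic set functions goes back to Billionnet and Minoux [1985].

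## 2 Background and Notation

We call a $C^2$ function $F:[0,1]^d\to\mathbb R$ *admissible* if
$$F\ge0,\qquad \partial_iF\ge0,\qquad \partial_i\partial_jF\le0\qquad\text{for all }i,j$$
on the whole cube. These are non-negativity, monotonicity and DR-submodularity. We write $G$ and $L$ for the Euclidean Lipschitz constants of $F$ and $\nabla F$, and $D$ for the diameter of $\mathcal K$.

An algorithm has *ratio* $\alpha$ if it returns $x\in\mathcal K$ with $\mathbb E F(x)\ge\alpha\max_{\mathcal K}F-o(1)$ as $d\to\infty$. Running time is measured in the bit model.

A 3-CNF formula is *unambiguous* if it has at most one satisfying assignment. The randomized exponential time hypothesis (ETH) excludes randomized $2^{o(n)}$-time algorithms for 3-SAT on $n$ variables. We only need that time $2^{O(n^\gamma)}$ is insufficient for some $\gamma>0$.

## 3 Offline Lower Bounds and Guarantees

We first set up the problem. We then describe the three components of the construction and state the results in Section 3.5.

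### 3.1 Problem Setup

Let $k\ge16$ be a power of two that divides $d$, and put
$$m(x)=\frac kd\sum_{i=1}^dx_i,\qquad \mathcal K_{d,k}=\{x\in[0,1]^d: m(x)=1\}.$$
A feasible query at $x\in\mathcal K_{d,k}$ returns $F(x)$ and the full gradient $\nabla F(x)\in\mathbb R^d$ exactly. A lower bound for this oracle applies to all four oracles of Pedramfar et al. [2023].

Each instance with a large optimum has a hidden set $S$ of $d/k$ coordinates. We write
$$a(x)=\frac kd\sum_{i\in S}x_i,\qquad b=m-a,\qquad t=a-\frac mk .$$
On the cube, $a\in[0,1]$ and $b\in[0,k-1]$. The *correlation* $t\in[-1,1]$ is the average of $x$ over $S$ minus its overall average.

### 3.2 Construction of the Profile

The starting point is $2a+b-ab$. This function equals $2$ at $(1,0)$. At $(0,1)$ it equals $1$ and its two partial derivatives coincide. We modify it to obtain strict margins and a region where it depends only on $m=a+b$.

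Fix a non-increasing $C^4$ piecewise polynomial $\chi$, with rational coefficients and breakpoints, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$J_1(b)=\int_0^b\chi(2u-3)\,du,\qquad J_2''(u)=\chi\!\left(\frac{k|u|}2-1\right),\quad J_2(0)=J_2'(0)=0,$$
and
$$\varphi_0(m)=m+\frac{6(1+m)}k-\frac{m^2}{2k^2},$$
$$\varphi(a,b)=\varphi_0(a+b)+a-b+(1-a)J_1(b)-J_2(a)-J_2(b-1).$$

**Lemma 1.**

(a) *On $[0,1]\times[0,k-1]$, both $\varphi(a,b)$ and $\varphi_0(a+b)$ are at least $2/k$. Their first partial derivatives are at least $1/k$, and their second partial derivatives are at most $-1/k^2$.*

(b) *$\varphi(1,0)\ge2+3/k$ and $\varphi_0(1)\le1+12/k$.*

(c) *If $|a|,|b-1|\le2/k$, then $\varphi(a,b)=\varphi_0(m)-(m-1)^2/2$.*

(d) *There are $C^2$ functions $g_0,g_1,g_2$ with*
$$\varphi(a,b)=\varphi_0(m)+g_0(t)+(m-1)g_1(t)+(m-1)^2g_2(t,m).\tag{1}$$
*The functions $g_0,g_1$ vanish on $[-1/k,1/k]$ and take rational values at rational points.*

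The last term of (1) is invisible to feasible queries. The terms involving $g_0$ and $g_1$ are nonzero only when $x$ is correlated with $S$. We will choose $S$ so that it can be decoded from any such $x$.

### 3.3 Construction of the Hidden Set

Let $\mathbb F$ be a finite field and $Z$ a finite set. Let $\mathcal H$ be a family of maps $\mathbb F\to[k]$ such that, for uniform $h\in\mathcal H$, the values $h(\beta)$ are uniform and pairwise independent.

The coordinates are the pairs $(z,h)$, so $d=|Z||\mathcal H|$. The coordinates with a given $z$ form a *block*, and $x_z\in[0,1]^{\mathcal H}$ denotes that part of $x$. A function $\pi:Z\to\mathbb F$ defines
$$S=\{(z,h):h(\pi(z))=1\}.$$

For $R\in[0,1]^{\mathcal H}$, put $\lambda=1/(4k)$ and
$$\theta(R,\beta)=\mathbb E_h\big[R_h\,(k\mathbf 1[h(\beta)=1]-1)\big],\qquad \Lambda(R)=\{\beta\in\mathbb F:|\theta(R,\beta)|\ge\lambda\}.$$
Then $|\theta|\le1$ and $t(x)=\mathbb E_z\theta(x_z,\pi(z))$. The functions $h\mapsto k\mathbf 1[h(\beta)=1]-1$ are orthogonal with squared norm $k-1$. Bessel's inequality therefore gives
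$$|\Lambda(R)|\le k/\lambda^2=16k^3.\tag{2}$$

A *probe* of $x$ at $z$ returns a fresh random vector $R\in\{0,1\}^{\mathcal H}$ with independent entries and mean $x_z$.

In our instances, $\pi$ encodes the satisfying assignment of an unambiguous formula $\Gamma$, if there is one. A procedure with target $z$ returns either a field element or the symbol $\bot$. It *errs* if it returns a field element and either $\Gamma$ is unsatisfiable or the element differs from $\pi(z)$.

**Lemma 2.** *Fix $k$ and an integer $\nu\ge1$. There are a prime $p$ and an integer $N$ such that the following holds, with $\mathbb F=\mathbb F_p$ and $\mathcal H=[k]^{\mathbb F}$, for all large $n$. For an unambiguous formula on $n$ variables, there are an encoding $\pi$ on $Z=\mathbb F^M$, where $M=\Theta(n^{2/\nu})$, and a procedure $\mathsf{Decode}^x(z)$ such that, for every $x\in[0,1]^d$ and $z\in Z$:*

(a) *It makes $N$ non-adaptive probes, whose locations are uniform and pairwise independent.*

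(b) *It errs with probability at most $1/4$.*

(c) *If the formula is satisfiable and $|t(x)|\ge1/(2k)$, it returns $\pi(z)$ with probability at least $3/4$.*

*The procedure is defined from the formula alone. It uses $O(M)$ random field elements and time polynomial in $n$.*

### 3.4 From the Decoder to a Polynomial

For a $C^2$ function $f$ on the cube, let $\|f\|_*$ be the least number that bounds all of the following at every point:

- $|f|$ and $d\,|\partial_if|$;
- $d^2|\partial_i\partial_jf|$ for $i,j$ in different blocks;
- $d\,|\partial_i\partial_jf|$ for $i,j$ in the same block, including $i=j$.

The polynomials we need are the expected outputs of Algorithm 1.

> **Algorithm 1: Correlation Estimate.** Input: a function $g$ on $[-1,1]$, an integer $r$, and probe access to $x$.
> 1. Draw independent uniform $z_1,\dots,z_r\in Z$. Probe them to obtain $R_1,\dots,R_r$.
> 2. For each $j$, run $\mathsf{Decode}^x(z_j)$ independently $r$ times. Let $\beta_j$ be the field element returned by more than half of the runs, or $\bot$ if there is none.
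> 3. If some $\beta_j=\bot$, output $0$.
> 4. Draw independent signs $X_j\in\{\pm1\}$ with means $\theta(R_j,\beta_j)$. Output $g\big(\frac1r\sum_jX_j\big)$.

**Lemma 3.** *In the setting of Lemma 2, let $g\in C^2[-1,1]$ vanish on $[-1/k,1/k]$ and take rational values at rational points. For every $\eta>0$ there is an $r$, independent of $n$, for which the expected output $Q(x)$ of Algorithm 1 satisfies*
$$\|Q-g(t)\|_*\le\eta\ \text{ if $\Gamma$ is satisfiable},\qquad \|Q\|_*\le\eta\ \text{ otherwise}.$$
*Moreover, $Q$ is a polynomial of degree independent of $n$, and its coefficients can be computed from $\Gamma$ in time $d^{O(1)}$.*

### 3.5 Hardness and Approximation Guarantees

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and an integer $\nu\ge1$. There are integers $k,q$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\Gamma$ on $n$ variables, with $n$ large, it runs in time $2^{O(n^{2/\nu})}$ and outputs a rational polynomial $P$ in $d=2^{\Theta(n^{2/\nu})}$ variables. If $\Gamma$ is unambiguous, there is an admissible polynomial $F$ of degree at most $q$ such that:*

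(A) *$F-P$ is divisible by $(m-1)^2$. In particular, $F=P$ and $\nabla F=\nabla P$ on $\mathcal K_{d,k}$.*

(B) *The maximum of $F$ on $\mathcal K_{d,k}$ is at least $2$ if $\Gamma$ is satisfiable, and at most $1+\epsilon$ otherwise.*

(C) *$\max F$, $GD$ and $LD^2$ are bounded independently of $n$.*

By (C), the hardness does not come from large Lipschitz or smoothness constants.

**Theorem 2.** *For all $\epsilon\in(0,1/2)$, $\gamma>0$ and $c\ge1$, there are integers $k,q$ such that the following holds. Suppose a randomized algorithm with feasible queries has ratio $1/2+\epsilon$ for admissible polynomials of degree at most $q$ over $\mathcal K_{d,k}$, and runs in time $2^{O(\log^cd)}$. Then 3-SAT has a randomized algorithm with running time $2^{O(n^\gamma)}$. The same holds if the algorithm is also given a polynomial that agrees with the objective, in value and gradient, on $\mathcal K_{d,k}$.*

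Taking $c=1$ and $\gamma=1/2$ gives the entry in Table 1.

**Remark 1.** In the satisfiable case, the value at least $2$ is reached at the indicator vector of $S$. Restricting $F$ to $\{0,1\}^d$ therefore gives the same hardness for monotone submodular set functions of constant degree, when only sets of size $d/k$ may be queried.

Without the degree bound, the assumption in the conjecture suffices, and the feasible set may be full-dimensional. Let
$$\mathcal K'_{d,k}=\{x\in[0,1]^d:1-1/(4k)\le m(x)\le1\}.$$

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are an integer $k$ and a polynomial-time program $\mathsf{Eval}$ with the following property. Each unambiguous formula $\Gamma$ on $n$ variables determines an admissible function $F_\Gamma$ in dimension $d=\Theta(n^3)$, and $\mathsf{Eval}(\Gamma,x)$ returns $F_\Gamma(x)$ and $\nabla F_\Gamma(x)$ for all rational $x\in\mathcal K'_{d,k}$. Unless $RP=NP$, no randomized polynomial-time algorithm, given the program $\mathsf{Eval}(\Gamma,\cdot)$, has ratio $1/2+\epsilon$ over $\mathcal K_{d,k}$ or over $\mathcal K'_{d,k}$.*

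The next theorem shows that no query lower bound could give Theorem 2, and identifies two cases where the barrier is absent.

**Theorem 4.** *Let $\mathcal K\subseteq[0,1]^d$ be a polytope given by rational inequalities, and let $F$ be an admissible rational polynomial of degree at most a fixed $q\ge1$.*

(A) *At most $(d+1)^q$ exact feasible value queries determine $F$ on $\operatorname{aff}(\mathcal K)$.*

(B) *Suppose $q\le3$ or $\mathbf 0\in\operatorname{aff}(\mathcal K)$. For every $\eta>0$, these queries suffice to find $x\in\mathcal K$ with $F(x)\ge(1-1/e)\max_{\mathcal K}F-\eta$, in time polynomial in the encoding lengths and in $L/\eta$.*

Lemmas 1–3 are proved in Appendices B–D, and the theorems in Appendices E–G.

## 4 Online Optimization under Bandit or Semi-bandit Feedback

In the stochastic online problem, a learner plays $x_1,\dots,x_T\in\mathcal K$ and observes an unbiased estimate of the value or the gradient at each action. Its $\alpha$-regret is
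$$\alpha T\max_{\mathcal K}F-\mathbb E\sum_{j=1}^TF(x_j).$$
Pedramfar et al. [2023] give efficient learners with sublinear $1/2$-regret.

A polynomial of constant degree is linear in $d^{O(1)}$ monomials. With bounded rewards and unlimited computation, linear bandit algorithms therefore achieve $1$-regret $d^{O(1)}\tilde O(\sqrt T)$ [Dani et al., 2008]. Efficient learners cannot use this structure to improve the coefficient.

**Corollary 1.** *Assume the randomized ETH. For every $\epsilon\in(0,1/2)$ there are $k,q$ such that, for every $\beta>0$, no polynomial-time learner has $(1/2+\epsilon)$-regret $d^{O(1)}T^{1-\beta}$ on bounded admissible polynomials of degree at most $q$ over $\mathcal K_{d,k}$. This holds even with exact value and gradient feedback.*

See Appendix E for the proof.

## 5 Conclusion

The gap between $1/2$ and $1-1/e$ persists when the objective is a constant-degree polynomial known exactly on the feasible set. Our instances have monotone DR-submodular extensions of constant degree, but an efficient algorithm cannot use their existence to beat $1/2+\epsilon$.

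**Limitations:** Theorem 2 uses an assumption stronger than $RP\ne NP$, because our encoding has subexponential length. We do not know whether $RP\ne NP$ suffices for constant degree. The degree in Theorem 1 is very large, and we do not determine the optimal ratio for any fixed degree.

## A Useful Lemmas

We use the following published results.

**Lemma 4** (Valiant and Vazirani, 1986). *There is a randomized polynomial-time map from 3-CNF formulas on $n$ variables to 3-CNF formulas on $n^{O(1)}$ variables. It preserves unsatisfiability, and sends a satisfiable formula to one with exactly one satisfying assignment with probability $\Omega(1/n)$.*

**Lemma 5** (Rubinfeld and Sudan, 1996). *Let $p>2\ell+1$ be prime and $f:\mathbb F_p^M\to\mathbb F_p$. Suppose that, for uniform independent $y,y'$, the test*
$$\sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}if(y+iy')=0$$
*fails with probability $\rho\le1/(2(\ell+2)^2)$. Then $f$ differs from some polynomial of total degree at most $\ell$ on at most a $2\rho$ fraction of the points.*

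**Lemma 6** (Guruswami and Sudan, 1999). *Given $N'$ distinct points of $\mathbb F^2$, one can list all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{nN'}$ of them, in time polynomial in $n$, $N'$ and $|\mathbb F|$.*

**Lemma 7** (continuous greedy; Bian et al., 2017; Mokhtari et al., 2020). *Let $F$ be admissible and $L$-smooth, and let $\mathcal K\subseteq[0,1]^d$ be compact and convex. Put $x_0=\mathbf 0$ and $x_{j+1}=x_j+v_j/T$, where $v_j$ maximizes $\langle\nabla F(x_j),v\rangle$ over $v\in\mathcal K$. Then $x_T\in\mathcal K$ and $F(x_T)\ge(1-1/e)\max_{\mathcal K}F-Ld/(2T)$.*

We also use the Schwartz–Zippel lemma, and the fact that the Bernstein polynomials of a $C^2$ function on a box converge to it in $C^2$.

## B Proof of Lemma 1

The function $J_1$ is concave, non-decreasing and at most $2$, and $J_1(b)=b$ for $b\le3/2$. The function $J_2$ is convex with $|J_2'|\le4/k$, and $J_2(u)=u^2/2$ for $|u|\le2/k$.

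(a) Since $m\le k$,
$$\partial_a\varphi=2-J_1(b)-J_2'(a)+\frac6k-\frac m{k^2}\ge\frac1k,$$
$$\partial_b\varphi=(1-a)J_1'(b)-J_2'(b-1)+\frac6k-\frac m{k^2}\ge\frac1k.$$
The $aa$, $ab$ and $bb$ derivatives equal $-1/k^2$ plus, respectively,
$$-J_2''(a),\qquad -J_1'(b),\qquad (1-a)J_1''(b)-J_2''(b-1).$$
All three terms are non-positive. The minimum of $\varphi$ is $\varphi(0,0)=6/k-J_2(-1)\ge2/k$. For $\varphi_0$ we have $\varphi_0(0)=6/k$, $\varphi_0'\ge1$ and $\varphi_0''=-1/k^2$ on $[0,k]$.

(b) We have $\varphi_0(1)=1+12/k-1/(2k^2)$. Hence
$$\varphi(1,0)=\varphi_0(1)+1-J_2(1)-J_2(-1)\ge2+3/k.$$

(c) On this square,
$$\varphi-\varphi_0=-a(b-1)-\frac{a^2}2-\frac{(b-1)^2}2=-\frac{(m-1)^2}2.$$

(d) Write $\varphi-\varphi_0$ as a function $\psi(t,m)$ on $\mathbb R^2$. It is a $C^4$ piecewise polynomial with rational coefficients. Taylor's formula in $m$ gives (1), with
$$g_0(t)=\psi(t,1),\qquad g_1(t)=\partial_m\psi(t,1),\qquad g_2(t,m)=\int_0^1(1-u)\,\partial_m^2\psi\big(t,1+u(m-1)\big)\,du.$$
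If $m=1$ and $|t|<1/k$, then $a=1-b\in(0,2/k)$. This point is interior to the square in (c), so $g_0(t)=g_1(t)=0$. Continuity covers $|t|=1/k$. ∎

## C Proof of Lemma 2

### C.1 The encoding

Put $\ell=3\nu$, and let $s$ be the least even integer with $s^\nu\ge2n$. Add variables fixed by unit clauses until there are exactly $s^\nu$ literals. Index the literals by $I=[s]^\nu$, so that negation acts by a fixed involution of the first index.

Write each clause as a triple of literals, and add the clauses $(i,\neg i,\neg i)$. Let $c\in\{0,1\}^{I^3}$ be the indicator of the set of clauses, and identify $I^3$ with $[s]^\ell$. A vector $w\in\mathbb F^I$ is the indicator of the false literals of a satisfying assignment if and only if
$$w_i+w_{\neg i}=1\quad(i\in I),\qquad c_j\,(w^{\otimes3})_j=0\quad(j\in[s]^\ell).\tag{3}$$
Indeed, the added clauses give $w_i(1-w_i)^2=0$, so $w$ is Boolean.

For an array $y$, let $\hat y$ be the multilinear form with coefficients $y$. Define an array $A$ with $\ell$ indices, each in $[s]\times[s]$, by
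$$A_{(i_1,j_1),\dots,(i_\ell,j_\ell)}=c_{i_1\dots i_\ell}\,(w^{\otimes3})_{j_1\dots j_\ell}.\tag{4}$$
The encoding of a satisfying assignment is
$$\pi(U,v)=\hat A(U_1,\dots,U_\ell)+\hat w(v_1,\dots,v_\nu),\qquad (U,v)\in Z=(\mathbb F^{s\times s})^\ell\times(\mathbb F^s)^\nu .$$
It has total degree at most $\ell$, and $M=\ell s^2+\nu s=\Theta(n^{2/\nu})$.

For any polynomial $\pi'$ on $Z$ of degree at most $\ell$, put $\mathsf A(U)=\pi'(U,0)$ and $\mathsf W(v)=\pi'(0,v)$. Consider these identities:

1. $\pi'(U,v)=\mathsf A(U)+\mathsf W(v)$.
2. $\mathsf A$ is additive in each of its $\ell$ arguments, and $\mathsf W$ in each of its $\nu$ arguments.
3. $\mathsf W(v)+\mathsf W(\bar v)=\hat{\mathbf 1}(v)$, where $\bar v$ is $v$ with the entries of $v_1$ permuted by the involution.
4. $\mathsf A(u_1v_1^\top,\dots,u_\ell v_\ell^\top)=\hat c(u_1,\dots,u_\ell)\,\mathsf W(v_1,\dots,v_\nu)\,\mathsf W(v_{\nu+1},\dots,v_{2\nu})\,\mathsf W(v_{2\nu+1},\dots,v_\ell)$.
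5. $\mathsf A(\operatorname{diag}u_1,\dots,\operatorname{diag}u_\ell)=0$.

The encoding of a satisfying assignment obeys all of them. Conversely, suppose $\pi'$ obeys them. Since $\mathbb F$ is a prime field, identity 2 makes $\mathsf A$ and $\mathsf W$ multilinear forms. Substituting basis vectors into identities 3–5 gives (3) and (4) for their coefficients. By identity 1, $\pi'$ is then the encoding of a satisfying assignment.

Each identity has degree at most $4\ell$. Testing each at one uniform point takes $4\ell+10$ evaluations of $\pi'$ in total. By Schwartz–Zippel, a polynomial $\pi'$ that is not such an encoding passes with probability at most $4\ell/p$.

### C.2 Checking a function

**Lemma 8.** *There is $\delta>0$, depending only on $\ell$, such that the following holds for every prime $p\ge24\ell$ and every $\xi>0$. There is a non-adaptive procedure $\mathsf{Check}^f(z)$, with query access to $f:Z\to\mathbb F$, such that for every $f$ and $z$:*

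- *its queries are uniform and pairwise independent, and their number depends only on $\ell$ and $\xi$;*
- *it errs with probability at most $\xi$;*
- *if $\Gamma$ is satisfiable and $f$ differs from $\pi$ on at most a $\delta$ fraction of $Z$, it returns $\pi(z)$ with probability at least $1-\xi$.*

*Proof.* To compute a *corrected value* at a point $z'$, draw fresh uniform $y,y'\in Z$. Query $f(z'+\tau y+\tau^2y')$ for $\tau=1,\dots,2\ell+1$, interpolate by a polynomial of degree at most $2\ell$, and evaluate it at $\tau=0$. These queries are uniform and pairwise independent, because $\tau\tau'(\tau'-\tau)\ne0$ for distinct nonzero $\tau,\tau'$.

Put $N_1=(4\ell+11)(2\ell+1)$ and $\rho=1/(12N_1)$. One round does the following.

1. Run the test of Lemma 5 independently $2/\rho$ times.
2. Test the identities at uniform points, using corrected values.
3. Return the corrected value at $z$ if all tests pass, and $\bot$ otherwise.

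The queries of a round are uniform and pairwise independent. Their number $N_2$ depends only on $\ell$.

Suppose the test of Lemma 5 fails with probability greater than $\rho$. Then step 1 passes with probability at most $e^{-2}<1/3$.

Otherwise, $f$ is $2\rho$-close to a polynomial $\pi'$ of degree at most $\ell$. Except with probability $2\rho N_1=1/6$, all corrected values are values of $\pi'$. If $\pi'$ encodes the satisfying assignment, the round then does not err. If it does not, $\pi'$ passes the identities with probability at most $4\ell/p\le1/6$. So a round errs with probability at most $1/3$.

Put $\delta=1/(3N_2)$. If $f$ is $\delta$-close to $\pi$, then with probability at least $2/3$ all answers agree with $\pi$, and the round returns $\pi(z)$.

Finally, run $O(\log(1/\xi))$ independent rounds. Return a field element if more than half of the rounds return it, and $\bot$ otherwise. ∎

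### C.3 The decoder

Put $B=512k^4$. Fix a prime $p>B^2\ell$ with $(1024k^2+B\ell)/p\le\delta/20$, and set $\xi=1/(20p)$.

The procedure $\mathsf{Decode}^x(z)$ draws a uniform $z_0\in Z$. For each $\beta\in\mathbb F$ it runs $\mathsf{Check}^{f_\beta}(z)$ with independent randomness. It returns the first field element obtained, or $\bot$ if there is none.

Following Sudan et al. [2001], a query $f_\beta(y)$ is answered in three steps.

1. For each $\tau\in\mathbb F\setminus\{0\}$, probe $z_0+\tau(y-z_0)$, and let $\Lambda_\tau$ be the list $\Lambda(R)$ of the response $R$.
2. Let $\mathcal G$ be the set of univariate polynomials $\sigma$ of degree at most $\ell$ with $\sigma(\tau)\in\Lambda_\tau$ for at least $\lambda p/4$ values $\tau\ne0$.
3. If exactly one $\sigma\in\mathcal G$ has $\sigma(0)=\beta$, answer $\sigma(1)$. Otherwise answer $0$.

The number $N$ of probes depends only on $k$ and $\nu$. The bounds on randomness and time follow from the description.

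**Proof of (a).** The queries $y$ are uniform, pairwise independent, and jointly independent of $z_0$. Two probes that come from different queries are therefore independent and uniform given $z_0$. Two probes that come from the same query are the image of $(z_0,y)$ under an invertible linear map.

**Proof of (b).** Draw one response $R_{z'}$ for every $z'\in Z$ in advance, independently. Answering probes from this table can be coupled with the real procedure so that the two agree unless two probe locations coincide. By (a), this has probability at most $N^2/|Z|=o(1)$.

Given the table and $z_0$, each $f_\beta$ is a fixed function. By Lemma 8, some call to $\mathsf{Check}$ errs with probability at most $p\xi=1/20$. This proves (b) for large $n$.

**Proof of (c).** Since $\theta$ is linear in $R$, we have $t(x)=\mathbb E\,\theta(R_{z'},\pi(z'))$ for uniform $z'$. The bounds $|t(x)|\ge2\lambda$ and $|\theta|\le1$ give
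$$\Pr[\pi(z')\in\Lambda(R_{z'})]\ge\lambda.$$
So, with probability $1-o(1)$, the table has $\pi(z')\in\Lambda(R_{z'})$ for at least a $\lambda/2$ fraction of the points. Fix such a table.

Let $z_0,y$ be uniform and independent, and put $\sigma^*(\tau)=\pi(z_0+\tau(y-z_0))$. The number of $\tau\neq0$ with $\sigma^*(\tau)\in\Lambda_\tau$ has mean at least $3\lambda p/8$. By pairwise independence, its variance is at most $p$. Chebyshev's inequality gives
$$\Pr[\sigma^*\notin\mathcal G]\le\frac{64}{\lambda^2p}=\frac{1024k^2}p.$$

Define $\mathcal G'\supseteq\mathcal G$ in the same way as $\mathcal G$, but counting $\tau=0$ as well. By (2), there are at most $16k^3p$ pairs $(\tau,\beta)$ with $\beta\in\Lambda_\tau$. Two distinct polynomials share at most $\ell$ pairs. So $B$ members of $\mathcal G'$ would cover at least
$$B\lambda p/4-B^2\ell/2>16k^3p$$
such pairs, which is impossible. Hence $|\mathcal G'|<B$.

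The distribution of the parametrized line is invariant under shifts of $\tau$, and $\mathcal G'$ shifts with the line. We may therefore treat the point $\tau=0$ as a uniform point of a previously chosen line. It follows that some member of $\mathcal G'\setminus\{\sigma^*\}$ agrees with $\sigma^*$ at $0$ with probability at most $B\ell/p$.

Outside these two events, $f_{\pi(z_0)}(y)=\pi(y)$. Their total probability is at most $\delta/20$. By Markov's inequality, $f_{\pi(z_0)}$ is $\delta$-close to $\pi$ for all but a $1/20$ fraction of the points $z_0$. In that case, the corresponding call to $\mathsf{Check}$ returns $\pi(z)$ except with probability $\xi$.

Adding the probability that some call errs, the total failure probability is at most $3/20+o(1)\le1/4$. ∎

## D Proof of Lemma 3

Algorithm 1 makes $N_r=r+r^2N$ probes. Let $\omega$ consist of $z_1,\dots,z_r$ and the coins of the decoder runs. It determines the probe locations $\zeta_1,\dots,\zeta_{N_r}$. These are uniform and pairwise independent, because Lemma 2(a) holds for every fixed target.

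For fixed $\omega$, the expected output is the multilinear extension of a function of $N_r|\mathcal H|$ response bits, evaluated at $(x_{\zeta_1},\dots,x_{\zeta_{N_r}})$. Thus $Q$ is a rational polynomial of degree at most $N_r|\mathcal H|$. There are $|Z|^{O(1)}$ values of $\omega$, so $Q$ can be computed by enumeration in time $d^{O(1)}$.

**An ideal output.** Let $Y$ be the output of the algorithm. If $\Gamma$ is unsatisfiable, put $Y^*=0$. Otherwise put
$$Y^*=g\Big(\frac1r\sum_jX_j^*\Big),$$
where the sign $X_j^*$ has mean $\theta(R_j,\pi(z_j))$. We generate $X_j$ and $X_j^*$ from the same uniform random variable, so they agree when $\beta_j=\pi(z_j)$.

Unconditionally, the $X_j^*$ are independent with mean $t(x)$. Hence $\mathbb EY^*=(\mathcal B_rg)(t(x))$, where $\mathcal B_rg$ is the Bernstein polynomial of $g$ on $[-1,1]$. Since $|\partial_it|\le k/d$,
$$\|(\mathcal B_rg)(t)-g(t)\|_*\le k^2\|\mathcal B_rg-g\|_{C^2}\to0\qquad(r\to\infty).$$
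It remains to bound $\Delta(x)=\mathbb E[Y-Y^*]$.

**Stability under conditioning.** Condition on the locations of at most two probes, and overwrite any of their response bits by fixed values. We claim that, for large $r$,
$$\Pr[Y\ne Y^*]\le\tau_r:=3r\,e^{-c_kr},\tag{5}$$
where $c_k>0$ depends only on $k$.

By Lemma 2(a), the probability of the prescribed decoder locations, given $z_1,\dots,z_r$, does not depend on $z_1,\dots,z_r$. So all but at most two of the pairs $(z_j,R_j)$ remain independent with their original law. Given the targets, all but at most two decoder runs also remain independent with their original law.

Hoeffding's inequality now bounds the probability of each of the following events by $re^{-c_kr}$.

- Some $\beta_j$ is an erroneous field element. This uses Lemma 2(b).
- $\Gamma$ is satisfiable, $|t(x)|\ge1/(2k)$, and some $\beta_j\neq\pi(z_j)$. This uses Lemma 2(c).
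- $\Gamma$ is satisfiable, $|t(x)|<1/(2k)$, and $|\frac1r\sum_jX_j^*|>1/k$.

Suppose none of them occurs. If no $\beta_j$ is $\bot$, then all are correct and $Y=Y^*$. If some $\beta_j$ is $\bot$, then $Y=0$. In that case either $\Gamma$ is unsatisfiable or $|\frac1r\sum_jX^*_j|\le1/k$, so $Y^*=0$ too. This proves (5).

**Derivatives.** Write $\Delta(x)=\mathbb E_\omega\Delta_\omega(x_{\zeta_1},\dots,x_{\zeta_{N_r}})$, with $\Delta_\omega$ multilinear. The chain rule gives
$$\partial_{(z,h)}\partial_{(z',h')}\Delta=\sum_{i,i'=1}^{N_r}\mathbb E_\omega\Big[\mathbf 1[\zeta_i=z,\ \zeta_{i'}=z']\;\partial_{(i,h)}\partial_{(i',h')}\Delta_\omega\Big].$$
A second derivative of a multilinear function is either zero or a signed sum of four values with two bits overwritten. By (5), each term of the sum is at most
$$8\|g\|_\infty\tau_r\Pr[\zeta_i=z,\ \zeta_{i'}=z']$$
in absolute value. For $i\ne i'$, the probability is $|Z|^{-2}$. For $i=i'$, it is $|Z|^{-1}$ if $z=z'$ and zero otherwise.

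In the same way, $|\partial_{(z,h)}\Delta|\le4N_r\|g\|_\infty\tau_r/|Z|$ and $|\Delta|\le2\|g\|_\infty\tau_r$. Since $d=|Z||\mathcal H|$, we obtain
$$\|\Delta\|_*\le16\,|\mathcal H|^2N_r^2\,\|g\|_\infty\,\tau_r .$$
This bound does not depend on $n$, and it tends to zero as $r\to\infty$. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Choose a power of two $k\ge\max\{16,14/\epsilon\}$, and apply Lemma 2. Put $\kappa=1/(k|\mathcal H|)$. Let $\mu_z$ be the average of $x$ over block $z$, and define
$$V(x)=\frac1k\,\mathbb E_z\Big[\mu_z-\frac{\mu_z^2}2\Big].$$
Then $0\le V\le1/(2k)$ and $\nabla V\ge0$ on the cube. Its second derivatives equal $-\kappa/d$ within a block and vanish across blocks.

Put $F^\circ=\varphi(a,b)+V$ if $\Gamma$ is satisfiable, and $F^\circ=\varphi_0(m)+V$ otherwise. Lemma 1(a) gives
$$F^\circ\ge\frac2k,\qquad d\,\partial_iF^\circ\ge1,\qquad d^2\partial_i\partial_jF^\circ\le-1 .$$
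Within a block we also have $d\,\partial_i\partial_jF^\circ\le-\kappa$. Consequently,
$$\|F-F^\circ\|_*\le\kappa\quad\Longrightarrow\quad F\text{ is admissible.}\tag{6}$$

Apply Lemma 3 to $g_0$ and $g_1$ with $\eta=\kappa/(9k)$, and call the resulting polynomials $Q_0$ and $Q_1$. The algorithm outputs
$$P=\varphi_0(m)+V+Q_0+(m-1)Q_1 .$$
This polynomial is defined for every formula and is computed in time $d^{O(1)}$.

Next, approximate $g_2$ in $C^2$ on $[-1,1]\times[0,k]$ by a rational polynomial $\tilde g_2$. The functions $t$ and $m$ are linear, with partial derivatives at most $k/d$ in absolute value. We can therefore choose $\tilde g_2$, independently of $n$, so that
$$\|(m-1)^2(\tilde g_2-g_2)(t,m)\|_*\le\kappa/3.$$
Define
$$F=\begin{cases}P+(m-1)^2\,\tilde g_2(t,m)&\text{if $\Gamma$ is satisfiable},\\ P&\text{otherwise.}\end{cases}$$
Its degree is independent of $n$, and (A) holds.

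The product rule gives $\|(m-1)f\|_*\le3k\|f\|_*$ for every $f$. Together with (1), this yields in both cases
$$\|F-F^\circ\|_*\le\frac\kappa{9k}+\frac\kappa3+\frac\kappa3\le\kappa .$$
By (6), $F$ is admissible.

If $\Gamma$ is satisfiable, then $\mathbf 1_S\in\mathcal K_{d,k}$ and $F(\mathbf 1_S)\ge\varphi(1,0)-\kappa\ge2$. Otherwise, on $\mathcal K_{d,k}$,
$$F\le\varphi_0(1)+\frac1{2k}+\kappa\le1+\frac{14}k\le1+\epsilon.$$
This proves (B).

Finally, $\|F\|_*=O(1)$ and blocks have constant size. So the gradient entries and the absolute row sums of the Hessian are $O(1/d)$. Hence $G=O(d^{-1/2})$ and $L=O(1/d)$, while $D\le\sqrt d$. This proves (C). ∎

**Proof of Theorem 2.** Let $c_0$ be such that Lemma 4 produces at most $n^{c_0}$ variables. By padding with forced variables, we may assume it produces at least $n$. Choose $\nu\ge2c_0c/\gamma$, and take $k,q$ from Theorem 1.

Given a formula, apply Lemma 4 and compute $P$. Run the assumed algorithm up to its time bound, answering its queries with $P$ and $\nabla P$. Accept if it returns $x\in\mathcal K_{d,k}$ with $P(x)>1+\epsilon$. This takes time $2^{O(n^\gamma)}$.

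By Theorem 1(A) and (B), an unsatisfiable formula is never accepted.

Suppose Lemma 4 produces a formula with exactly one satisfying assignment. By Theorem 1(A), the simulation is exact. The optimum $\mathrm{OPT}$ is at least $2$, so $1+\epsilon\le(1/2+\epsilon/2)\mathrm{OPT}$. Therefore
$$\Big(\frac12+\epsilon\Big)\mathrm{OPT}-o(1)\le\mathbb EF(x)\le\Big(\frac12+\frac\epsilon2\Big)\mathrm{OPT}+\Pr[\text{accept}]\cdot\mathrm{OPT}.$$
So we accept with probability at least $\epsilon/2-o(1)$. Repeating the whole procedure $O(n/\epsilon)$ times decides 3-SAT with one-sided error. ∎

**Proof of Corollary 1.** Take $k,q$ from Theorem 2 with $c=1$ and $\gamma=1/2$. The instances are bounded by Theorem 1(C). Run the learner for a polynomial horizon $T$ large enough that its regret per round is $o(1)$, and return one of its actions uniformly at random. This is a polynomial-time algorithm with feasible queries and ratio $1/2+\epsilon$ on those instances. The proof of Theorem 2 then contradicts the randomized ETH. ∎

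## F Proof of Theorem 3

Choose $k$ as in Appendix E. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|>256k^5n$. Fix a map $\varpi:\mathbb F\to[k]$ with fibres of equal size. Use the construction of Section 3.3 with
$$Z=\mathbb F,\qquad \mathcal H=\big(\beta\mapsto\varpi(u\beta+u')\big)_{u,u'\in\mathbb F},\qquad\pi(z)=\sum_{i=1}^nw_iz^{i-1},$$
where $w\in\{0,1\}^n$ is the satisfying assignment. Then $d=|\mathbb F|^3=\Theta(n^3)$.

Put $F_0=\varphi_0(m)-J_2(m-1)$. This is a concave non-decreasing function of $m$ that is positive at $m=0$, so it is admissible. Let $F_\Gamma=\varphi(a,b)$ if $\Gamma$ is satisfiable, and $F_\Gamma=F_0$ otherwise. By Lemma 1, $F_\Gamma$ is admissible. Its maximum on either feasible set is at least $2$ in the first case and at most $1+\epsilon$ in the second.

On input $x$, the program $\mathsf{Eval}$ applies Lemma 6 to the pairs $(z,\beta)$ with $\beta\in\Lambda(x_z)$. If the coefficients of some listed polynomial form a satisfying assignment, it computes $S$ and returns the value and gradient of $\varphi(a,b)$. Otherwise it returns those of $F_0$.

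We must check the case where $\Gamma$ is satisfiable but no assignment is found. If $|t(x)|\ge2\lambda$, then $\pi$ passes through at least $\lambda|\mathbb F|$ of the pairs. By (2), there are at most $16k^3|\mathbb F|$ pairs, and
$$\lambda|\mathbb F|>\sqrt{16k^3|\mathbb F|\,n}.$$
So $\pi$ would have been listed, and we conclude that $|t(x)|<1/(2k)$.

For $x\in\mathcal K'_{d,k}$, this gives $0\le a<3/(2k)$ and $|b-1|\le a+1/(4k)<2/k$. By Lemma 1(c), $\varphi(a,b)=F_0$ in a neighborhood of $x$. The answer is therefore correct.

The reduction in the proof of Theorem 2, with $\mathsf{Eval}$ in place of $P$, now runs in polynomial time. An algorithm with ratio $1/2+\epsilon$ would thus put 3-SAT in $RP$. ∎

## G Proof of Theorem 4

(A) Use linear programming to find affinely independent points $v_0,\dots,v_j\in\mathcal K$ that span $\operatorname{aff}(\mathcal K)$. Query the points $\sum_i(n_i/q)v_i$, where the $n_i$ are non-negative integers with sum $q$. They are feasible, and there are $\binom{j+q}q\le(d+1)^q$ of them. They form the standard interpolation grid of a simplex, so they determine a polynomial of degree at most $q$ on $\operatorname{aff}(\mathcal K)$.

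(B) Suppose $\mathbf 0\in\operatorname{aff}(\mathcal K)$. The iterates and directions of Lemma 7 then lie in the linear space $\operatorname{aff}(\mathcal K)$. So all the required directional derivatives are known by (A).

Suppose instead that $q\le3$. We look for an admissible polynomial $\tilde F$ of degree at most three that matches the queried values. Each of its Hessian entries is an affine function $c_0+\sum_ic_ix_i$, whose coefficients are linear in those of $\tilde F$. This entry lies in $[-L',0]$ on the cube exactly when
$$c_0+\sum_i\max\{c_i,0\}\le0,\qquad c_0+\sum_i\min\{c_i,0\}\ge-L'.$$
Given these conditions, monotonicity is equivalent to $\nabla\tilde F(\mathbf 1)\ge0$. Non-negativity is then equivalent to $\tilde F(\mathbf 0)\ge0$.

Minimizing $L'$ under these constraints is a linear program of polynomial size, and $F$ is feasible for it with $L'=L$. Its solution $\tilde F$ is admissible and $dL$-smooth, and it equals $F$ on $\mathcal K$ by (A). Applying Lemma 7 to $\tilde F$ with $T=1+\lceil Ld^2/(2\eta)\rceil$ completes the proof. ∎
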